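# A Four-Fifths Law for Voltage Collapse under the Feedback-Based Regularized Primal-Dual Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract—** The feedback-based primal-dual gradient method of Tang, Dall'Anese, Bernstein and Low can be run on an implicitly defined plant, such as a power network. Its analysis presupposes that the plant equations remain solvable. This paper asks whether the method itself keeps them solvable, and against how fast a disturbance. The plant is static, its solvability boundary consists of folds, and the step size $\tau$ is small, with the other parameters fixed.

Suppose that every output limit deteriorates toward the boundary, that some limit is violated there, and that the inputs can move the plant away from it. Then the singularity of the Jacobian turns the regularized limits into a barrier. For any cost with bounded gradient, the plant stays solvable under disturbance increments of order $\min\{\tau^{4/5},\tau/\sqrt e\}$, where $e$ is a small measurement error. This order is sharp, and the leading constant is found for the first encounter of a noiseless, unsaturated ramp with the boundary. Increments of order $\tau$ already cause collapse if the Jacobian is replaced by a bounded matrix or, for convex solvability regions, if a multiplier is left over from an upper voltage limit. The geometric hypotheses are verified for DC networks and for radial AC feeders with a uniform $r/x$ ratio.

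## I. INTRODUCTION

Let a system with input $x$, output $y$ and unknown disturbance $\omega_t$ be described by

$$x+\omega_t=g(y),\tag{1}$$

and let its operating point be specified by the time-varying problem

$$\min_{x\in\mathcal X_t}\ c_t(x)\quad\text{s.t.}\quad h(y)=Hy+h_0\le 0.\tag{2}$$

Tang, Dall'Anese, Bernstein and Low [1] track a Karush-Kuhn-Tucker (KKT) trajectory of such problems with a regularized primal-dual gradient method. They observe in [1, Remark 2] that the required Jacobian can be obtained by inverting $J_g$ at the measured output. A footnote adds that (1) is empirically solvable for reasonable injections.

When (1) represents power flow, the loss of its solution is voltage collapse. The method has no constraint that expresses solvability, and regularization makes its output limits soft. The question addressed here is therefore: *does the closed loop keep its own plant solvable, and how fast may the disturbance move before it fails to?*

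Existing tracking guarantees do not reach this situation. Those of [1], [2] confine the iterates to a neighborhood of the KKT trajectory on which the input-output map is smooth. They require a drift of order at most $\tau$ per step, where $\tau$ is the step size. The analyses in [3], [4], [5] start from a well-defined input-output map, and [6] works in continuous time on the solution manifold of (1). Safety has also been obtained from purpose-built controllers, using barrier functions [7], [8] or load coordination in star DC networks [9]. I know of no solvability guarantee for the iteration of [1].

Under the hypotheses of Section II, the blow-up of the Jacobian protects the plant. The results are as follows.

1. If the disturbance moves by at most $\sigma$ per step, with $\tau\le\sigma\lesssim\tau^{4/5}$, and the noise is small enough, the distance to collapse stays above a multiple of $(\tau/\sigma)^4$ (Theorem 1).
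2. For a noiseless, unsaturated ramp, the smallest rate that causes collapse at the first encounter with the boundary is asymptotic to $\gamma_*\tau^{4/5}$, with $\gamma_*$ explicit (Theorem 2).
3. A bounded Jacobian, measurement noise and upper voltage limits can each weaken the protection (Theorem 3).
4. A modification with the same equilibria tolerates noiseless drift of order $\tau^{2/3}$. It also admits upper limits that are slack at the boundary (Theorem 4).

Several ingredients are borrowed. The rank-one blow-up of sensitivities at a saddle-node, and the use of the boundary normal to steer away from it, are classical; see Dobson and Lu [10]. Critical rates are the subject of rate-induced tipping [11]. The convexity and high-voltage properties used in Section IV go back to [12], [13] and the works cited there.

## II. THE FEEDBACK LOOP NEAR A FOLD

### A. Notation

Norms are Euclidean, $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$, and $J_g$ is the Jacobian of $g$. Vector inequalities and $[\cdot]_+$ are componentwise.

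The letters $c$ and $C$ denote small and large positive constants, which may change from line to line. They depend on the fixed data, including $\nu$, $\epsilon$, a bound on the initial multiplier and a lower bound on the initial margin. They do not depend on $\tau$, $\sigma$, $e$ or the time horizon.

### B. Implicit Plant

Let $g$ be a smooth map from an open subset of $\mathbb R^k$ to $\mathbb R^k$. An *operating branch* consists of a closed set $U\subset\mathbb R^k$ and a continuous map $y(\cdot)$ on $U$ such that $g(y(u))=u$, with $J_g(y(u))$ invertible for $u\in\operatorname{int}U$. The *margin* $m(u)$ is the signed distance to $\partial U$, positive inside $U$.

The sets $\mathcal X_t$ are convex and compact. They may have empty interior, so uncontrolled buses are allowed. A fixed compact convex set $W$ contains all the sets $\mathcal X_t+\omega_s$. The gradients $\nabla c_t$ are continuous and uniformly bounded on $\bigcup_s\mathcal X_s$.

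*Assumption 1 (fold):* On a neighborhood $N$ of $W\cap\partial U$, the margin is smooth, with unit gradient $n=\nabla m$, and there are smooth maps $a,b$ such that

$$y(u)=a(u)+\sqrt{m(u)}\,b(u),\qquad u\in N\cap U.\tag{3}$$

This describes the usual saddle-node bifurcation. Call a point a *fold* if $J_g$ has a one-dimensional kernel there, spanned by $\xi$, and $w^TD^2g[\xi,\xi]\ne0$ for a left null vector $w$. Near a fold, $g$ takes the form $(s,y')\mapsto(s^2,y')$ in smooth coordinates [14]. Every smooth function of $(s,y')$ equals $A(s^2,y')+sB(s^2,y')$ with $A,B$ smooth [15].

Hence (3) holds when the branch is locally the sheet $s\ge0$, and local representations are joined by a partition of unity. On $\partial U$, the vector $b$ is a kernel vector pointing into that sheet. Put $q(u)=-Hb(u)$.

*Assumption 2 (limits):* At every $u\in W\cap\partial U$, (a) all entries of $q(u)$ are positive, and (b) $\max_i h_i(y(u))>0$.

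*Assumption 3 (authority):* There is $\rho>0$ such that, whenever $x\in\mathcal X_t$ and $|m(x+\omega_t)|\le\rho$, we have $x+\omega_t\in N$ and some $x'\in\mathcal X_t$ satisfies $n(x+\omega_t)^T(x'-x)\ge\rho$.

Assumption 2 describes lower voltage limits placed above the nose of the voltage curve. If $U$ is convex, then $m$ is concave. In that case Assumption 3 holds, for small $\rho$, as soon as each $\mathcal X_t$ contains one input with margin at least $2\rho$.

The drift of the data is bounded by $\sigma$:

$$\|\omega_t-\omega_{t-1}\|\le\sigma,\qquad \operatorname{dist}(x,\mathcal X_t)\le\sigma\quad\forall x\in\mathcal X_{t-1}.\tag{4}$$

### C. Feedback-based Algorithm

Start from $x_0\in\mathcal X_0$ and $\lambda_0\ge0$, with $m(x_0+\omega_0)>0$. At time $t\ge1$ the plant is at $u_t=x_{t-1}+\omega_t$. The controller receives $\tilde y_t$ with $\|\tilde y_t-y(u_t)\|\le e\le 1$ and forms $\tilde J_t=J_g(\tilde y_t)^{-1}$. The iteration of [1] is

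$$x_t=\mathcal P_{\mathcal X_t}\Big(x_{t-1}-\tfrac{\tau}{\nu}\big(\nabla c_t(x_{t-1})+\tilde J_t^TH^T\lambda_{t-1}\big)\Big),\tag{5a}$$

$$\lambda_t=\big[(1-\tau)\lambda_{t-1}+\tfrac{\tau}{\epsilon}h(\tilde y_t)\big]_+,\tag{5b}$$

with $\tau\in(0,1]$ and $\nu,\epsilon>0$. The plant then moves to $u_t^+=x_t+\omega_t$. We say that it *collapses* if some $u_t$ or $u_t^+$ has nonpositive margin. Write $m_t=m(u_t)$.

## III. COLLAPSE ANALYSIS

### A. A Guaranteed Margin

**Theorem 1:** Let Assumptions 1–3 hold, and fix any $\nu,\epsilon>0$. There are $\alpha_0,\alpha_1>0$ with the following property. If $\sigma\ge\tau$ and $\theta=\tau/\sigma$ satisfies

$$\sigma\le\alpha_0\theta^4,\qquad e\le\alpha_0\theta^2,\tag{6}$$

then (5) is well defined for all $t\ge1$, and

$$m(u_t)\ge\alpha_1\theta^4,\qquad m(u_t^+)\ge\alpha_1\theta^4/2.$$

In particular, there is no collapse when $\tau\le c$, $e\le c$ and $\sigma\le c\min\{\tau^{4/5},\tau/\sqrt e\}$.

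The proof is in Appendix I. Three comments are in order.

1. The cost need not be convex, the initial point need not be near a KKT point, and the regularization $\epsilon$ may be arbitrarily large. What is guaranteed is solvability. The limits $h\le0$ themselves may be violated substantially.
2. If $\sigma=\Omega\tau$, then $\Omega$ is the speed of the disturbance on the controller's time scale. With exact measurements, *every* finite speed $\Omega\ge1$ is survived once $\tau$ is small, with margin of order at least $\Omega^{-4}$.
3. The exponent comes from a three-step balance. Crossing the zone in which a limit is violated takes about $1/\sigma$ steps, which builds a multiplier of size $\tau/\sigma$. At margin $m$, this multiplier produces an inward step of size $\tau^2/(\sigma\sqrt m)$, which cancels the drift at $m\approx(\tau/\sigma)^4$. That margin must exceed a single increment $\sigma$.

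In the convex case, Theorem 1 gives a tracking bound of the type in [1] from any solvable initial state. Write $z=(x,\lambda)$ and $\|z\|_{\nu,\epsilon}^2=\|x\|^2+\epsilon\|\lambda\|^2/\nu$.

**Corollary 1:** In addition to Assumptions 1–3, let $U$ and the components of $h\circ y$ be convex. Let the $c_t$ be $\mu_c$-strongly convex with uniformly Lipschitz gradients. Let (2) have KKT pairs $z_t^*$ with $\|\lambda_t^*\|\le M_\lambda$ and $\|z_t^*-z_{t-1}^*\|_{\nu,\epsilon}\le\sigma_*$. Put $\varkappa=\frac12\min\{\mu_c/\nu,1\}$. If $\sigma\le\tau\le c$ and $e\le c$, then

$$\|z_t-z_t^*\|_{\nu,\epsilon}\le(1-\varkappa\tau)^t\|z_0-z_0^*\|_{\nu,\epsilon}+\frac{\sigma_*/\tau+\sqrt{\epsilon/\nu}\,M_\lambda+Ce}{\varkappa}.$$

### B. The Critical Ramp Rate

Consider the following *ramp test*. The set $\mathcal X_t=\mathcal X$ and the cost do not depend on $t$, and $\omega_t=\omega_0+\sigma td$ with $\|d\|=1$. The uncontrolled path $u(s)=x_0+\omega_0+sd$ first meets $\partial U$ at $\bar u=u(\ell)$, and does so transversally:

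$$\beta:=-n(\bar u)^Td>0.$$

The test runs while $\sigma t\le\ell+\delta$, where $\delta>0$ is a small overshoot. Let $\sigma_c(\tau,\delta)$ be the infimum of the rates $\sigma$ at which the plant collapses during the test.

Let $\Pi$ be the orthogonal projector onto the linear space parallel to the affine hull of $\mathcal X$. Define

$$\Lambda_i=\max_{0\le s\le\ell}\int_s^\ell h_i\big(y(u(s'))\big)\,ds',\qquad
\gamma_*=\left(\frac{27\,\big(q(\bar u)^T\Lambda\big)^2\,\|\Pi n(\bar u)\|^4}{16\,\nu^2\epsilon^2\beta^3}\right)^{1/5}.\tag{7}$$

**Theorem 2:** Let Assumptions 1–3 hold for all disturbances $\omega_0+sd$ with $0\le s\le\ell+\delta_1$, for some $\delta_1>0$. Let $e=0$ and $\lambda_0=0$, and let $x_0$ lie in the relative interior of $\mathcal X$. Then $\gamma_*>0$. For every $\zeta>0$ there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$ and all sufficiently small $\tau$,

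$$\big|\tau^{-4/5}\sigma_c(\tau,\delta)-\gamma_*\big|\le\zeta.$$

The proof is in Appendix II. The cost does not appear in (7). The tuning enters only through the product of the primal gain $\tau/\nu$ and the dual gain $\tau/\epsilon$, raised to the power $2/5$.

### C. Losing and Restoring the Protection

**Theorem 3:** Let Assumption 1 hold, and consider a ramp test with a fixed, sufficiently small $\delta$. In (a)–(c), let $\lambda_0=0$.

(a) If the $\tilde J_t$ are replaced by any matrices of norm at most $\Gamma\ge1$, the plant collapses for every $\sigma\in[C\tau\sqrt\Gamma,c]$.

(b) If $0<e\le c$, then for every $\sigma\in[C\tau/\sqrt e,c]$ some admissible measurement errors make the plant collapse.

(c) If $e=0$ and $\sigma\le c$, a run that does not collapse has $\min_tm_t\le C(\tau/\sigma)^4$.

(d) If $U$ is convex, $e=0$ and $q(\bar u)^T\lambda_0<0$, the plant collapses for every $\sigma\in[C\tau,c]$.

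The proof is in Appendix III. Theorem 2 and parts (b) and (c) show that all three exponents in Theorem 1 are sharp. Part (a) covers the common practice of using a fixed linearization.

Part (d) concerns upper voltage limits, for which $q_i<0$. After a period of overvoltage, their multipliers are still present when a fast ramp reaches the fold. The singular Jacobian then pulls the plant toward collapse.

This can be repaired. Fix $\chi>0$, keep (5b), and replace $\lambda_{t-1}$ in (5a) by

$$\hat\lambda_{t,i}=\begin{cases}\frac12\big(\lambda_{t-1,i}+[h_i(\tilde y_t)]_+/\epsilon\big),&h_i(\tilde y_t)\ge-\chi,\\[2pt] 0,&\text{otherwise.}\end{cases}\tag{8}$$

Using the current violation in the primal step is the augmented Lagrangian idea [16]. Discarding stale multipliers is a form of anti-windup; [17] uses a different form in feedback optimization.

**Theorem 4:** Let Assumptions 1 and 3 hold. Let Assumption 2 hold for a subset $I$ of the limits, and let $h_i(y(u))<-\chi$ on $W\cap\partial U$ for $i\notin I$. For static data and $e=0$, the modified method has the same equilibria as (5). Moreover, there are $\alpha_0,\alpha_1>0$ such that, if $\sigma\ge\tau$ and $\theta=\tau/\sigma$ satisfies

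$$\sigma\le\alpha_0\theta^2,\qquad e\le\alpha_0\theta,$$

then $m(u_t)\ge\alpha_1\theta^2$ and $m(u_t^+)\ge\alpha_1\theta^2/2$ for all $t\ge1$.

The tolerated drift thus rises to order $\min\{\tau^{2/3},\tau/e\}$.

## IV. APPLICATION TO POWER NETWORKS

Consider a connected network with a slack bus $0$ at unit voltage, constant-power injections at the other buses, and no shunts. Assume that it stays connected when bus $0$ is removed. Let it be either a DC network of any topology, or a radial AC feeder whose lines share one $r/x$ ratio.

Write $v_i=V_i^2$ for the squared voltage magnitudes, and $Y_{ij}>0$ for the moduli of the line admittances. In the AC case, take angle differences in $(-\pi/2,\pi/2)$ and rotate each complex injection by the common impedance angle. The rotated injections $(s,p)$ satisfy [12, eq. (9)]

$$s_i=\Phi_i(v,p):=\sum_{j\sim i}Y_{ij}(v_i-S_{ij}),\qquad S_{ij}=\sqrt{v_iv_j-\pi_{ij}(p)^2},\tag{9}$$

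where $\pi_{ij}$ is linear in $p$. In the DC case $p$ is absent and $\pi_{ij}=0$.

**Proposition 1:** The high-voltage solutions of (9) form an operating branch on a closed convex set $U$, and Assumption 1 holds for every compact $W$. Each $V_i$ is concave on $U$. On $\partial U$, a limit $V_{\min}-V_i\le0$ has $q_i>0$, and a limit $V_i-V_{\max}\le0$ has $q_i<0$.

The proof is in Appendix IV. For these networks with lower voltage limits, Theorem 1 needs only two further facts. Some limit must be violated at each boundary point in $W$, and at each time some admissible input must have margin bounded away from zero.

As an illustration, take a single resistive line. Then $g(y)=y^2-y$, $m(u)=u+\frac14$ and $y(u)=\frac12+\sqrt{m(u)}$. Impose $y\ge\frac12+D$ with $D>0$, and increase the load from a state that satisfies this limit, with enough input range to compensate. Here $q=\beta=\|\Pi n\|=1$ and $\Lambda=\int_0^{D^2}(D-\sqrt m)\,dm=D^3/3$. In the sense of Theorem 2,

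$$\sigma_c\sim\Big(\frac{3D^6}{16}\Big)^{1/5}\Big(\frac{\tau^2}{\nu\epsilon}\Big)^{2/5}.$$

## V. CONCLUSION

Under Assumptions 1–3, the method of [1] keeps its implicit plant solvable against noiseless drift of order $\tau^{4/5}$, and no better order is possible. The protection comes from the singular Jacobian, and it can be lost when that Jacobian is frozen or when upper-limit multipliers persist. The following matters are left open.

1. The results are asymptotic in $\tau$. Only $\gamma_*$ is explicit, and no claim is made for the parameter values simulated in [1].
2. The plant is static, and the whole output is measured in order to form $\tilde J_t$.
3. For general AC networks, the fold and sign conditions must be checked separately. Boundary singularities other than folds are not treated.

## APPENDIX I: PROOFS OF THEOREMS 1 AND 4 AND COROLLARY 1

Before collapse, $h(\tilde y_t)$ is bounded. Hence (5b) gives

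$$\|\lambda_t\|\le C,\qquad\|\lambda_t-\lambda_{t-1}\|\le C\tau.\tag{10}$$

By compactness, there are $\eta>0$ and $0<m_0\le\min\{\rho/2,\,m(x_0+\omega_0)/4\}$ such that every $u\in W$ with $0\le m(u)\le m_0$ has these properties:

- (P1) The ball of radius $m_0$ about $u$ lies in a fixed compact subset of $N$.
- (P2) All entries of $q(u)$ are at least $\eta$. For some index $i$, $h_i(y(u'))\ge2\eta$ for all $u'\in W\cap U$ within distance $m_0$ of $u$.

Only (P2) uses Assumption 2. Write $n_t=n(u_t)$.

**Lemma 1:** Suppose $m_t>0$ and $e\le c\sqrt{m_t}$. Then $\tilde J_t$ exists, $\|\tilde J_t\|\le C/\sqrt{m_t}$, and

$$\|x_t-x_{t-1}\|\le\sigma+C\tau\big(1+\|\lambda_{t-1}\|/\sqrt{m_t}\big).\tag{11}$$

The term $\sigma$ is absent if $\mathcal X_t$ is constant. If also $m_t\le m_0$, the point projected in (5a) is $x_{t-1}+\kappa_tn_t+\xi_t$, where

$$\kappa_t=\frac{\tau\,q(u_t)^T\lambda_{t-1}}{2\nu\sqrt{m_t}},\qquad\|\xi_t\|\le C\tau\Big(1+\frac{e\|\lambda_{t-1}\|}{m_t}\Big).\tag{12}$$

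*Proof:* Differentiating (3) gives $J_y=bn^T/(2\sqrt m)+O(1)$ near the boundary. Thus $\|J_y\|\le C/\sqrt m$ on $W\cap\operatorname{int}U$. Since $J_g$ is Lipschitz near $y(W\cap U)$, a Neumann series gives

$$\|\tilde J_t-J_y(u_t)\|\le C\|J_y(u_t)\|^2e\le Ce/m_t.$$

Substitute in (5a), and use (4), (10) and nonexpansiveness of the projection. ∎

**Lemma 2:** Under Assumptions 1–3, suppose $\tau\le\sigma\le c$, $0<m_t\le m_0$, $e\le c\sqrt{m_t}$ and $\kappa_t\le c$. Then

$$m(u_t^+)\ge m_t+c\kappa_t-C\sigma.$$

*Proof:* By (P2), $\|\lambda_{t-1}\|\le Cq(u_t)^T\lambda_{t-1}$, so $\|\xi_t\|\le C\sigma+C\kappa_te/\sqrt{m_t}$. If $\kappa_t=0$, the claim follows at once. Assume $\kappa_t>0$.

Let $\bar x=\mathcal P_{\mathcal X_t}(x_{t-1})$, so that $\|\bar x-x_{t-1}\|\le\sigma$. Assumption 3 at $\bar x$ and Lipschitz continuity of $n$ give $x'\in\mathcal X_t$ with $n_t^T(x'-\bar x)\ge\rho/2$.

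The point $\hat x=\mathcal P_{\mathcal X_t}(\bar x+\kappa_tn_t)$ maximizes $n_t^T(x-\bar x)-\|x-\bar x\|^2/(2\kappa_t)$ over $\mathcal X_t$. Let $R=\operatorname{diam}W$, and compare $\hat x$ with $\bar x+\frac{\kappa_t\rho}{2R^2}(x'-\bar x)\in\mathcal X_t$. This yields

$$n_t^T(\hat x-\bar x)\ge\frac{\rho^2}{8R^2}\kappa_t.$$

Also $\|\hat x-\bar x\|\le\kappa_t$ and $\|x_t-\hat x\|\le\sigma+\|\xi_t\|$. Taylor's formula for $m$ now gives

$$m(u_t^+)\ge m_t+\frac{\rho^2}{8R^2}\kappa_t-C\Big(\sigma+\frac{\kappa_te}{\sqrt{m_t}}+\kappa_t^2\Big).$$

The last two terms are absorbed by the gain. ∎

*Proof of Theorem 1:* We choose a large $B\ge1$, then a small $r$, and finally a small $\alpha_0$. The constants $c,C$ below do not depend on these choices. Put $\alpha_1=(r/B)^2$ and $m_*=\alpha_1\theta^4$, with $r$ small enough that $2m_*\le m_0$.

We prove $m_t\ge m_*$ by induction. Initially $m_1\ge4m_0-\sigma>2m_0$. Suppose $m_s\ge m_*$ for all $s\le t$. By (6) and (10),

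$$\frac e{\sqrt{m_t}}\le\frac{\alpha_0}{\sqrt{\alpha_1}},\qquad\frac{\tau\|\lambda_{t-1}\|}{\sqrt{m_t}}\le\frac{C\sigma}{\sqrt{\alpha_1}\,\theta}\le\frac{C\alpha_0}{\sqrt{\alpha_1}}.$$

For small $\alpha_0$, Lemma 2 therefore applies when $m_t\le m_0$. When $m_t>m_0$, (11) bounds the step by $C\sigma$. In both cases $m(u_t^+)$ and $m_{t+1}$ are at least $m_t-C\sigma$.

Since $C\sigma\le m_*/2$ for small $\alpha_0$, the bound on $m(u_t^+)$ follows. So does $m_{t+1}\ge m_*$ if $m_t>2m_*$.

It remains to treat $m_t\le2m_*$. We claim that then

$$\|\lambda_{t-1}\|\ge\frac{\eta r\theta}{2\epsilon}.\tag{13}$$

Suppose not, and let $K=\lceil r/\sigma\rceil$. For $\sigma\le r\le\frac12$ we have $K\sigma\le2r$ and $r\theta\le K\tau\le2r\theta\le1$. For $\max\{1,t-K\}\le s<t$, (10) gives $\|\lambda_{s-1}\|\le Cr\theta$. Then (11) gives

$$\|u_{s+1}-u_s\|\le C\sigma+\frac{C\tau r\theta}{(r/B)\theta^2}\le CB\sigma.$$

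All these points $u_s$ thus lie within $CBr$ of $u_t$. Choose $r$ so that $CBr\le m_0$.

Since $m_1>2m_0$, the point $u_1$ is not within $m_0$ of $u_t$, and so $t>K$. By (P2), for small $e$, one index $i$ satisfies $h_i(\tilde y_s)\ge\eta$ at all $K$ times $s=t-K,\dots,t-1$. By (5b),

$$\lambda_{t-1,i}\ge\frac\eta\epsilon\big(1-(1-\tau)^K\big)\ge\frac{\eta K\tau}{2\epsilon}\ge\frac{\eta r\theta}{2\epsilon}.$$

This contradiction proves (13).

By (12) and (13), $\kappa_t\ge c\tau r\theta/\sqrt{m_*}=cB\sigma$. Lemma 2 and (4) give $m_{t+1}\ge m_t+(cB-C)\sigma$, which is at least $m_t$ for large $B$. The induction is complete.

The last assertion of the theorem follows by taking $\max\{\sigma,\tau\}$ as the drift bound. ∎

*Proof of Theorem 4:* A fixed point of (5b) satisfies $\lambda=[h]_+/\epsilon$, and then $\hat\lambda=\lambda$. So the equilibria agree.

Apply (P2) to the limits in $I$. After decreasing $m_0$ and $\alpha_0$, the condition $m_t\le m_0$ implies that $\hat\lambda_t$ vanishes outside $I$ and that $\|\hat\lambda_t\|\ge\eta/(2\epsilon)$. Also $\hat\lambda_t$ is always bounded. Lemmas 1 and 2 hold with $\hat\lambda_t$ in place of $\lambda_{t-1}$.

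Put $m_*=\alpha_1\theta^2$. If $m_*\le m_t\le m_0$, then $\kappa_t\le C\sigma/\sqrt{\alpha_1}$ and $e/\sqrt{m_t}\le\alpha_0/\sqrt{\alpha_1}$. If moreover $m_t\le2m_*$, then $\kappa_t\ge c\sigma/\sqrt{\alpha_1}$. Choose $\alpha_1$ and then $\alpha_0$ small. The preceding induction now applies, with no need for (13). ∎

*Proof of Corollary 1:* Theorem 1 with drift bound $\tau$ gives $m_t\ge\alpha_1$. By (P2), $m(x_t^*+\omega_t)>m_0$. By concavity, the margin is bounded below on the segment between these two points.

Let $f_t(x)=h(y(x+\omega_t))$ and

$$F_t(z)=\big(\nu^{-1}(\nabla c_t(x)+J_{f_t}(x)^T\lambda),\ \lambda-\epsilon^{-1}f_t(x)\big).$$

Between $z_{t-1}$ and $z_t^*$, the map $F_t$ is $C$-Lipschitz. By convexity it is $2\varkappa$-strongly monotone in the inner product of $\|\cdot\|_{\nu,\epsilon}$. Hence $\mathrm{id}-\tau F_t$ contracts their distance by the factor $1-\varkappa\tau$ when $\tau$ is small.

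Now $z_t$ is the projection of $z_{t-1}-\tau F_t(z_{t-1})+O(\tau e)$, while $z_t^*$ is the projection of $z_t^*-\tau F_t(z_t^*)+\tau(0,\lambda_t^*)$. Thus $E_t=\|z_t-z_t^*\|_{\nu,\epsilon}$ satisfies

$$E_t\le(1-\varkappa\tau)(E_{t-1}+\sigma_*)+\tau\big(\sqrt{\epsilon/\nu}\,M_\lambda+Ce\big).$$

Iterating proves the claim. ∎

## APPENDIX II: PROOF OF THEOREM 2

Assumption 2 gives $q(\bar u)^T\Lambda>0$, and Assumption 3 gives $\Pi n(\bar u)\ne0$. So $\gamma_*>0$, and we may assume $\zeta<\gamma_*/2$.

Write $\sigma=\gamma\tau^{4/5}$. By Theorem 1, there is $\gamma_0\in(0,\gamma_*/2)$, independent of $\delta$, such that no $\gamma\le\gamma_0$ causes collapse for small $\tau$. Consider $\gamma\in[\gamma_0,2\gamma_*]$. Below, $o(1)$ refers to $\tau\to0$ with $\delta$ fixed, uniformly in $\gamma$. Note that $\tau/\sigma=o(1)$.

*Step 1: the approach.* Let $t_1=\lfloor(\ell-\delta)/\sigma\rfloor$. The margin has a positive minimum on $u([0,\ell-\delta])$. While $m_t$ exceeds half of that minimum, (11) bounds each input step by $C_\delta\tau$. By induction, when $\tau/\sigma$ is small enough there is no collapse up to time $t_1$, and

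$$\|u_t-u(\sigma t)\|=\|x_{t-1}-x_0\|\le C_\delta\tau/\sigma,\qquad t\le t_1.\tag{14}$$

*Step 2: the multiplier.* The scaled multiplier $L_t=\epsilon\sigma\lambda_t/\tau$ satisfies

$$L_t=[L_{t-1}+\sigma h(y(u_t))-\tau L_{t-1}]_+,\qquad L_0=0.$$

It is bounded during the test, because there are $O(1/\sigma)$ steps. This is Lindley's recursion, whose solution is, componentwise,

$$L_t=\max_{0\le j\le t}\sum_{s=j+1}^t\big(\sigma h(y(u_s))-\tau L_{s-1}\big).$$

The terms $\tau L_{s-1}$ sum to $o(1)$. By (14) and convergence of Riemann sums, $L_{t_1-1}=\Lambda+O(\delta)+o(1)$. At most $2\delta/\sigma+2$ steps remain, each changing $L_t$ by $O(\sigma)$. So the same estimate holds until the test ends or the plant collapses.

*Step 3: the scaled margin.* Put $\mu_t=m_t/\sigma$ and fix $\underline\mu>0$. Suppose $\mu_s\ge\underline\mu$ for $t_1\le s\le t$. Since $\|\lambda_{s-1}\|\le C\tau/\sigma$ and $\tau^2=\gamma^{-5/2}\sigma^{5/2}$, (11) bounds each of these input steps by $C\sigma$. Here $C$ depends on $\underline\mu$ but not on $\delta$.

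Hence $u_t=\bar u+O(\delta)+o(1)$ and $x_{t-1}=x_0+O(\delta)+o(1)$. For small $\delta$ and $\tau$, the projection in (5a) therefore acts on the step as $\Pi$, and (12) gives

$$x_t-x_{t-1}=\kappa_t\Pi n_t+O(\tau).$$

In particular $m(u_t^+)\ge m_t-O(\tau+\sigma^2)>0$. Expanding $m(u_{t+1})$ about $u_t$ and dividing by $\sigma$ gives

$$\mu_{t+1}=\mu_t-\beta+\frac A{\sqrt{\mu_t}}+\varepsilon_t,\qquad|\varepsilon_t|\le C\delta+o(1),\tag{15}$$

where, by (7),

$$A=\frac{q(\bar u)^T\Lambda\,\|\Pi n(\bar u)\|^2}{2\nu\epsilon\,\gamma^{5/2}}=2\Big(\frac\beta3\Big)^{3/2}\Big(\frac{\gamma_*}\gamma\Big)^{5/2}.$$

Also $m_{t_1}=\beta\delta+O(\delta^2)+o(1)$, so $\mu_{t_1}\to\infty$.

*Step 4: survival.* Let $\gamma\le\gamma_*-\zeta$. Then

$$\min_{\mu>0}\big(\mu+A/\sqrt\mu\big)=3(A/2)^{2/3}=\beta(\gamma_*/\gamma)^{5/3}\ge\beta+2\underline\mu$$

for some $\underline\mu>0$ determined by $\zeta$. Choose $\delta$ and then $\tau$ so that $|\varepsilon_t|\le\underline\mu$. By (15) and induction, $\mu_t\ge\underline\mu$ for the rest of the test. Thus $\sigma_c\ge(\gamma_*-\zeta)\tau^{4/5}$.

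*Step 5: collapse.* Let $\gamma\in[\gamma_*+\zeta/2,\gamma_*+\zeta]$ and take $\underline\mu=\beta/3$. For $\mu\ge\beta/3$ we have $A/\sqrt\mu\le\frac23\beta(\gamma_*/\gamma)^{5/2}$, which is uniformly below $\frac23\beta$. For small $\delta$ and $\tau$, (15) gives

$$\mu_{t+1}<\mu_t-\beta/3\tag{16}$$

as long as the scaled margin has stayed at or above $\beta/3$.

The decrease per step is at least $3\beta/4$ whenever $\mu_t$ exceeds a fixed constant, and $m_{t_1}\le1.1\beta\delta$. Therefore the first time $T(\sigma)$ at which $\mu_t\le\beta/3$ is at most $t_1+1.5\delta/\sigma+O(1)$. In particular,

$$\ell-2\delta\le\sigma T(\sigma)\le\ell+\delta-\sigma.\tag{17}$$

For fixed $\tau$, the iterates up to time $T(\sigma)$ depend continuously on $\sigma$. Suppose $\mu_{T(\sigma)}<\beta/3$ for every $\sigma$ in the interval under consideration. Then $T$ is locally constant, and hence constant. This contradicts (17) once

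$$\frac{\ell+\delta}{\ell-2\delta}<\frac{\gamma_*+\zeta}{\gamma_*+\zeta/2}.$$

So some $\sigma$ in the interval has $\mu_{T(\sigma)}=\beta/3$. By (16), the next margin is negative, and by (17) this occurs within the test. Thus $\sigma_c\le(\gamma_*+\zeta)\tau^{4/5}$. ∎

## APPENDIX III: PROOF OF THEOREM 3

(a) Suppose there is no collapse. The test has $O(1/\sigma)$ steps, so $\|\lambda_t\|\le C\tau/\sigma$. The total displacement of the input is at most $C(\tau/\sigma+\Gamma\tau^2/\sigma^2)$. The last point $u_t$ therefore lies within

$$\sigma+C(\tau/\sigma+\Gamma\tau^2/\sigma^2)$$

of $u(\ell+\delta)$. By transversality, $u(\ell+\delta)$ has negative margin. This is a contradiction for $\sigma$ in the stated range.

(b) Fix a small $c'>0$. If $m_t\ge c'e^2$, report $y(u_t)$. Otherwise report $y(u')$ with $u'=u_t+2c'e^2n_t$. Then $c'e^2\le m(u')\le3c'e^2$, and (3) bounds the error by $C\sqrt{c'}\,e\le e$. In both cases $\|\tilde J_t\|\le C/e$. Apply (a) with $\Gamma=C/e$.

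(c) By Lemma 1, the run satisfies the hypothesis of (a) with $\Gamma=C/\sqrt{\min_tm_t}\ge1$. Since it does not collapse, $\sigma<C\tau\sqrt\Gamma$. Rearranging gives the claim.

(d) Suppose there is no collapse. Take $\delta$ so small that, on the ball of radius $2\delta$ about $\bar u$, the margin is at most $m_0$, $n^Td\le-0.9\beta$ and $q^T\lambda_0\le-c$. By (10), $\|\lambda_t-\lambda_0\|\le C\tau/\sigma$. For small $\tau/\sigma$ it follows that $\kappa_t\le0$ whenever $u_t$ is in the ball.

Monotonicity of the projection and (12) then give $n_t^T(x_t-x_{t-1})\le C\tau$. By concavity of $m$,

$$m_{t+1}\le m_t+C\tau-0.9\beta\sigma\le m_t-\tfrac34\beta\sigma.\tag{18}$$

Estimate (14) remains valid, so $u_{t_1}$ is in the ball. Suppose $u_{t_1},\dots,u_t$ are in the ball and $t+1$ is within the test. Since $m_{t+1}>0$, (18) gives $m_s\ge\frac34\beta\sigma(t+1-s)$ for $t_1\le s\le t$. By (11), the input has moved since time $t_1$ by at most

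$$C\tau\sum_{j\le C/\sigma}(j\sigma)^{-1/2}\le C\tau/\sigma.$$

Hence $u_{t+1}$ is in the ball too, provided $\sigma$ and $\tau/\sigma$ are small.

So (18) holds for at least $2\delta/\sigma-1$ steps, starting from $m_{t_1}\le1.2\beta\delta$. The margin becomes negative, a contradiction. ∎

## APPENDIX IV: PROOF OF PROPOSITION 1

We use the state $(v,p)$ on the convex domain where $v>0$ and $v_iv_j>\pi_{ij}^2$ on every line. In the AC case it is a smooth reparametrization of the magnitudes and angles. Then $g(v,p)=(\Phi(v,p),p)$, and each $\Phi_i$ is convex.

The matrix $A=\partial\Phi/\partial v$ is irreducible with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its eigenvalue $\phi$ of least real part is real and simple, with positive left and right eigenvectors $w$ and $\xi$. Let $\mathcal Y=\{\phi\ge0\}$ and $U=g(\mathcal Y)$. At $v=\mathbf 1$, $p=0$, the matrix $A$ is half the grounded Laplacian, so $\phi>0$ there.

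*Properness.* On $\mathcal Y$,

$$0\le A_{ii}=\sum_{j\sim i}Y_{ij}\Big(1-\frac{v_j}{2S_{ij}}\Big).$$

Hence $v_j\le CS_{ij}\le C\sqrt{v_iv_j}$ for $i\ne0$ and $j\sim i$. Starting from $v_0=1$, connectivity bounds all $v_i$ and $S_{ij}$ away from zero. Moreover,

$$\sum_i\Phi_i\ge\sum_{\text{lines }ij,\ i,j\ne0}Y_{ij}(V_i-V_j)^2+\sum_{i\sim0}Y_{i0}(V_i^2-V_i),$$

and the right side is coercive. So $g|_{\mathcal Y}$ is proper.

*Maximality.* Along a direction $\psi$ in $v$, with $\psi_0=0$, the second derivative of $-S_{ij}$ is

$$\frac{(\psi_iv_j+\psi_jv_i)^2-4\psi_i\psi_jS_{ij}^2}{4S_{ij}^3}\ge0.$$

It vanishes only if $\psi_iv_j=\psi_jv_i$. By connectivity to bus $0$, the Hessian of $w^T\Phi(\cdot,p)$ is positive definite for every $w>0$.

Now let $(v,p)\in\mathcal Y$ and $\Phi(v',p)\le\Phi(v,p)$. If $\phi>0$, convexity gives $A(v'-v)\le0$, and $A^{-1}\ge0$ gives $v'\le v$. If $\phi=0$, then $v$ is the unique minimizer of $w^T\Phi(\cdot,p)$, so $v'=v$. Thus $\mathcal Y$ consists of high-voltage solutions, and $g|_{\mathcal Y}$ is injective. Being proper, it is a homeomorphism onto the closed set $U$.

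*Folds.* Where $\phi>0$, the map $g$ is a local diffeomorphism. Where $\phi=0$, the kernel of $J_g$ is spanned by $(\xi,0)$, and $w^TD_v^2\Phi[\xi,\xi]>0$. This is the fold condition.

The same quantity equals $w^T\xi$ times the derivative of $\phi$ along $(\xi,0)$. So $\mathcal Y$ is locally the sheet into which $(\xi,0)$ points. Assumption 1 follows as in Section II-B. In the original coordinates, the $V_i$-component of $b$ on $\partial U$ is a positive multiple of $\xi_i/(2V_i)$, which gives the signs of $q_i$.

*Convexity.* At a boundary point, $w^TA=0$ and convexity of $w^T\Phi$ place all of $U$ on one side of a hyperplane through that point. A closed set with nonempty interior that is supported at every boundary point is convex.

Finally, take a convex combination $(\bar v,\bar p)$ of two states in $\mathcal Y$, and the same combination $(\bar s,\bar p)\in U$ of their injections. Then $\Phi(\bar v,\bar p)\le\bar s$, so maximality gives $\bar v\le v(\bar s,\bar p)$. Hence each $v_i$ is concave on $U$, and so is $V_i=\sqrt{v_i}$. ∎
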